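# Fast and Stable Gradient Decoding at the Optimal Threshold for Random Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gradient coding framework of Kadhe, Koyluoglu, and Ramchandran, each group of $N$ workers encodes its gradient with a real linear code of dimension $m$. Their Gaussian codes need only $m$ responses and are well conditioned for typical straggler sets, but are slow to decode. Their LDPC codes are fast, but need extra responses and come with no stability guarantee. We show that, for random stragglers and rates bounded away from $0$ and $1$, one code has essentially the advantages of both. It recovers the gradient from exactly $m$ responses with high probability, and its typical condition number is $O(N)$, as for a dense Gaussian code. Decoding takes $O(\log^2N)$ operations per gradient coordinate instead of $\Theta(N)$, after a set-up of $O((N\log N)^{3/2})$ operations per straggler set. With $\Delta$ spare responses, $1\ll\Delta\le\sqrt N$, and an arbitrarily slowly growing factor in cost, its mean noise amplification is within a factor $1+o(1)$ of the best possible for any orthonormal generator matrix.

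## I. Introduction

Synchronous distributed training is delayed by slow workers, called *stragglers*, and by the transmission of long gradients. Gradient coding [1] addresses the first problem by replicating data, and Ye and Abbe [2] extended it to address both. Suppose that each of $n$ workers holds $l$ of $k$ datasets, that messages are $m$ times shorter than the gradient, and that $s$ stragglers must be tolerated. They showed that linear schemes exist exactly when
$$\frac lk\ge\frac{s+m}{n}.\tag{1}$$

Kadhe, Koyluoglu, and Ramchandran [3] reduced the design of such schemes to the choice of one real linear code of length $N=m+s$. They studied two choices. A Gaussian code meets (1) and has provable stability, but its decoder solves a dense system. A low-density parity-check (LDPC) code handles random stragglers in linear time, but a fixed ensemble needs $\Theta(N)$ extra responses, and its stability is not analyzed. Their framework thus offers a trade-off among threshold, decoding cost, and stability. We ask how much of this trade-off is necessary for random stragglers.

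**Our Contributions:** We construct *rotation tree codes*, which arrange small random orthogonal matrices on a binary tree. For rates bounded away from $0$ and $1$, and a uniformly random set of responders, we prove the following.

1. Exactly $m$ responses suffice with probability $1-N^{-c}$, for any fixed $c$ (Theorem 1).
2. Decoding costs $O(\log^2N)$ operations per gradient coordinate, after a set-up of $O((N\log N)^{3/2})$ operations (Proposition 1).
3. The condition number is $O(N)$ in probability. This is the order of the condition number of a square Gaussian matrix [4] (Theorem 2).
4. With $m+\Delta$ responses, where $1\ll\Delta\le\sqrt N$, the mean noise amplification is $(1+o(1))s/\Delta$, if the costs may grow by any factor tending to infinity. No orthonormal generator matrix has a smaller leading constant, whatever its decoding cost (Theorem 2 and Proposition 2).

For independent stragglers and a fixed small gap $\epsilon$ to capacity, we also obtain arbitrarily long codes with mean noise amplification $O(1/\epsilon)$. After a linear-time set-up, their expected cost is $O(\log^2(1/\epsilon))$ per coordinate (Corollary 2).

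Like the LDPC guarantee in [3], these guarantees do not cover an adversary who chooses the stragglers after seeing the code.

**Related Work:** Reed–Solomon constructions such as [5] have optimal thresholds and fast decoders, but inherit the poor conditioning of Vandermonde matrices [6]. The condition number bounds in [7], [8] are polynomial for a fixed number of stragglers. Sparse-graph codes [9]–[11] and polar codes [12] decode quickly, at the price of extra responses. Random binary codes [13] and several structured frames [14] have been found to be about as stable as dense random codes. Even when such a code admits fast multiplication, the standard bound for conjugate gradients is proportional to the condition number, which is of order $N/(\Delta+1)$ for a dense random code. We know of no earlier real linear code that combines zero overhead, polynomial conditioning, and polylogarithmic cost per coordinate.

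Several ingredients are borrowed. Studholme and Blake [15] observed that windows of width about $\sqrt N$ suffice for binary erasure codes. Nested local parities appear in hierarchical codes [16], frozen coordinates in polar codes [17], and tree realizations in [18]. Our decoder is an elimination of the kind used for hierarchically semiseparable matrices [19], with the cost profile of nested dissection [20]. The new parts are the orthogonal construction and the error analysis, which shows that noise does not compound across its levels.

## II. Problem Setup

### A. Gradient Coding with Fractional Repetition

In the framework of [3], called CommFR-GC, one assumes $N\mid n$ and $n\mid kN$. The workers form $n/N$ groups. All workers in a group hold the same $l=kN/n$ datasets, and different groups hold disjoint data.

Each group arranges its gradient, of length $d\ge m$, as a $\lceil d/m\rceil\times m$ matrix. Its $j$-th worker multiplies this matrix by column $G_j$ of a generator matrix $G\in\mathbb R^{m\times N}$ and sends the result. The server decodes every group and adds the group gradients.

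It therefore suffices to consider one group and one row $x\in\mathbb R^m$. If $T\subseteq[N]$ is the set of responders, the server must recover $x$ from $G_T^\top x$, where $G_T$ consists of the columns indexed by $T$. We write
$$s=N-m,\qquad R=m/N,\qquad t=|T|=m+\Delta,\quad \Delta\ge0.$$
We fix $\rho>0$ and assume $\rho\le R\le1-\rho$. Constants, including those in $O(\cdot)$, depend only on $\rho$ unless stated otherwise.

### B. Performance Measures

We take $T$ to be a uniformly random $t$-set. This is the law of the first $t$ responders under i.i.d. continuous delays. It also covers any fixed straggler set if the columns are assigned to workers by a random permutation.

We count real arithmetic operations, including square roots. Work that depends only on $T$ is called *set-up*, and is shared by all $\lceil d/m\rceil$ rows.

**Definition 1.** Let $D_T$ be the matrix of a linear decoder, so that $D_TG_T^\top=I$. Its *condition number* $\kappa(T)$ is the largest of the condition numbers of $G_T$ and of the matrices that the decoder inverts or pseudo-inverts. Its *noise amplification* is
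$$\nu(T)=\|G\|_F^2\,\|D_T\|_F^2/m^2 .$$

The first measure follows [2], [3]. If $G$ has orthonormal rows, the second is the mean squared error per coordinate caused by independent unit-variance noise on the responses.

## III. Rotation Tree Codes

The number of stragglers in a set of $N'$ workers is predictable up to about $\sqrt{N'}$. Almost all of them can therefore be handled by parity constraints inside the set, and only about $\sqrt{N'}$ numbers need to pass between the set and its complement. We apply this observation at every scale.

### A. Construction

**1. Tree:** Fix an integer $8\le w<N$. Starting from the root $[N]$, split each set into two parts whose sizes differ by at most one. Stop at depth $h=\lceil\log_2(N/w)\rceil$. The leaves then have sizes between $w/4$ and $w$. We denote the children of a node $u$ by $u',u''$.

For a non-root node $u$ of size $N_u$, put
$$\omega_u=\min\{N_u,\sqrt{wN_u}\},\qquad m_u=\lfloor R(N_u-\omega_u)\rfloor,\qquad s_u=\lfloor(1-R)(N_u-\omega_u)\rfloor .$$
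At the root put $m_u=m$ and $s_u=s$. These numbers count the message entries and the parity constraints in the subtree of $u$.

The *width* of $u$ is $q_u=N_u-m_u-s_u$. It equals $N_u$ at a leaf and $0$ at the root. At every non-root node,
$$\tfrac12\sqrt{wN_u}\le\omega_u\le q_u\le\omega_u+2 .$$

For an internal node, let
$$i_u=m_u-m_{u'}-m_{u''},\qquad f_u=s_u-s_{u'}-s_{u''}.$$
These are nonnegative, since both the floor function and $z\mapsto\max\{0,z-\sqrt{wz}\}$ are superadditive, and the latter is at most $z$. Moreover, $q_{u'}+q_{u''}=q_u+i_u+f_u$. Independently at each internal node, draw a uniformly random (Haar) orthogonal matrix
$$U_u=[\,P_u\;\;A_u\;\;B_u\,],$$
whose blocks have $q_u$, $i_u$, and $f_u$ columns.

**2. Encoding Scheme (Worker Side):** Split $x$ into pieces $x_u\in\mathbb R^{i_u}$. Starting with the empty vector at the root, define states $c_u\in\mathbb R^{q_u}$ by
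$$(c_{u'},c_{u''})=P_uc_u+A_ux_u.\tag{2}$$
The coordinates along $B_u$ are thus frozen to zero. The leaf states form the codeword $G^\top x$. Each step is an isometry, so $GG^\top=I$. Worker $j$ needs only the column $G_j$.

**3. Decoding Scheme (Server Side):** Write $X|_Z$ for the restriction of a map to a subspace, $X^+$ for the pseudo-inverse, and $\Pi_Z$ for orthogonal projection.

*Set-up.* We compute the subspace $Z_u\subseteq\mathbb R^{q_u}$ of directions that the responses inside $u$ leave undetermined. At a leaf, $Z_u$ is spanned by the coordinates of the stragglers. At an internal node, put
$$\bar Z_u=Z_{u'}\oplus Z_{u''},\qquad Z_u^\circ=\bar Z_u\cap\ker B_u^\top,\qquad Z_u=P_u^\top Z_u^\circ,$$
$$M_u=-(B_u^\top|_{\bar Z_u})^+B_u^\top,\qquad \Lambda_u=(P_u^\top|_{Z_u^\circ})^+ .$$
Let $K_u=Z_u^\perp$ and $\bar K_u=\bar Z_u^\perp$.

*Upward pass.* At a leaf, let $y_u$ hold the received symbols, with zeros for the stragglers. At an internal node, compute
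$$\bar y_u=(y_{u'},y_{u''}),\qquad \zeta_u=\bar y_u+M_u\bar y_u,\qquad y_u=\Pi_{K_u}P_u^\top\zeta_u.\tag{3}$$

*Downward pass.* Starting with the empty vector at the root, compute
$$(\hat c_{u'},\hat c_{u''})=\zeta_u+\Lambda_u(\hat c_u-P_u^\top\zeta_u),\qquad \hat x_u=A_u^\top(\hat c_{u'},\hat c_{u''}).\tag{4}$$

The success of this decoder is governed by counts. Put
$$t_u=|T\cap u|,\qquad b_u=t_u-m_u,\qquad r_u=N_u-t_u-s_u .$$
Then $b_u+r_u=q_u$. At an internal node we also write
$$\bar b_u=b_{u'}+b_{u''}=b_u+i_u,\qquad \bar r_u=r_{u'}+r_{u''}=r_u+f_u .$$
At the root, $b_u=\Delta$ and $r_u=-\Delta$. Call $T$ *admissible* if $b_u,r_u\ge0$ at every non-root node.

**Example:** Let $N=16$, $m=8$, and $w=4$. Each half of the workers has $m_u=s_u=1$ and width $6$. The code uses two $8\times8$ rotations, and one $12\times12$ rotation with $i_u=f_u=6$ at the root. A set of eight responders is admissible unless it equals one of the halves. This excludes $2$ of the $12{,}870$ sets.

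### B. Trade-Off Characterization

Fix a failure probability $\delta\in(0,1)$ and let $L=\ln(N^2/\delta)$. Our probabilistic results assume
$$\eta:=\sqrt{\frac Lw}+\frac{\Delta}{\sqrt{wN}}\le\eta_0,\tag{5}$$
where $\eta_0>0$ is a sufficiently small constant. For $\Delta\le\sqrt N$ and inverse-polynomial $\delta$, this holds with $w=O(\log N)$.

**Definition 2.** A $t$-set $T$ is *balanced* if, for every internal node $u$ and every $j\ge1$, the nodes $v$ lying $j$ levels below $u$ satisfy
$$\sum_v\frac{(t_v-tN_v/N)^2}{N_v}\le2^{j+1}+L .$$

**Lemma 1.** *A uniformly random $t$-set is balanced with probability at least $1-\delta$. Suppose that $T$ is balanced and (5) holds. For non-root $v$, put $\theta_v=(|t_v-RN_v|+1)/\omega_v$. Then every internal node $u$ satisfies*
$$\sum_{v\text{ below }u}\frac{N_v}{N_u}\theta_v^2=O(\eta^2),\tag{6}$$
*and every non-root node $v$ satisfies*
$$\theta_v=O(\eta),\qquad b_v=R\omega_v(1+O(\theta_v)),\qquad r_v=(1-R)\omega_v(1+O(\theta_v)).\tag{7}$$

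*Proof.* First let workers respond independently with probability $t/N$, and put $X_v=(t_v-tN_v/N)^2/N_v$. Hoeffding's inequality gives $\Pr(X_v>z)\le2e^{-2z}$, so $\mathbb Ee^{X_v}\le3$. Nodes on one level are disjoint. By Markov's inequality, each condition in Definition 2 therefore fails with probability at most $e^{-L}$.

There are at most $2^{h+1}\le N/2$ conditions. The event $|T|=t$ has probability at least $1/(N+1)$, because $t$ is a mode. Conditioning on it gives a failure probability of at most $N^2e^{-L}=\delta$.

For the remaining claims, $t/N=R+\Delta/N$ implies
$$\theta_v^2\le12\left(\frac{X_v}{w}+\frac{\Delta^2N_v}{wN^2}+\frac1{wN_v}\right).$$
A node $j$ levels below $u$ has $N_v/N_u=O(2^{-j})$. The first term thus contributes $O((h+L)/w)=O(L/w)$ to (6). The other two give geometric sums of orders $\Delta^2/(wN)$ and $1/w^2$. This proves (6). Applying it to the parent of $v$ gives $\theta_v=O(\eta)$. The rest of (7) follows from the definitions of $m_v$ and $s_v$. ∎

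**Theorem 1.** *With probability one over the rotations, the decoder recovers every $x$ from every admissible $T$. Under (5), every balanced set is admissible, so decoding succeeds on at least a fraction $1-\delta$ of all $t$-sets.*

*Proof.* Fix an admissible $T$. We show by induction that every non-root node has $\dim Z_u=r_u$ and $c_u\in y_u+Z_u$. This is clear at the leaves.

Consider a non-root internal node $u$. The space $\bar Z_u$ has dimension $r_u+f_u\ge f_u$ and is independent of $U_u$. Almost surely, $B_u^\top|_{\bar Z_u}$ is onto, so $\dim Z_u^\circ=r_u$ and
$$(\bar y_u+\bar Z_u)\cap\ker B_u^\top=\zeta_u+Z_u^\circ .$$
By (2), this set contains $(c_{u'},c_{u''})$. Given $B_u$, the columns of $P_u$ are a uniformly random orthonormal system in $\ker B_u^\top$. Since $r_u\le q_u$, the map $P_u^\top$ is almost surely injective on $Z_u^\circ$. Applying $P_u^\top$ completes the induction.

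At the root, $\bar r_u=f_u-\Delta\le f_u$, so $B_u^\top$ is almost surely injective on $\bar Z_u$. Hence $\zeta_u=(c_{u'},c_{u''})$. At any other internal node, (4) selects the unique point of $\zeta_u+Z_u^\circ$ that $P_u^\top$ maps to $\hat c_u$. By downward induction, $\hat c_u=c_u$ and $\hat x_u=x_u$ throughout.

There are finitely many sets $T$, which proves the first claim. The second follows from Lemma 1. ∎

**Corollary 1.** *Suppose that $w=\lceil L/\eta_0^2\rceil<N$. CommFR-GC with a rotation tree code has load $l/k=(s+m)/n$ and communication saving $m$. It recovers the gradient sum with probability at least $1-\delta n/N$ when $s$ uniformly random workers straggle in each group.*

No linear code of dimension $m$ can be decoded from fewer than $m$ symbols, so this threshold is exactly optimal in the framework.

## IV. Analysis

### A. Decoding Complexity

**Proposition 1.** *The set-up takes $O((wN)^{3/2})$ operations, and each row takes $O(wNh)$ operations. For $w=O(\log N)$, the total cost per group is*
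$$O\big(d\log^2N+(N\log N)^{3/2}\big).$$

*Proof.* All matrices at $u$ have dimensions $O(\sqrt{wN_u})$. The subspaces and pseudo-inverses are obtained by QR factorizations in $O((wN_u)^{3/2})$ operations. The sum of these costs over the tree is dominated by the root. Steps (3) and (4) cost $O(wN_u)$ at $u$, hence $O(wN)$ per level. Finally, there are $O(d/N)$ rows. ∎

**Remark 1.** A dense code costs $O(dN+N^3)$ with standard linear algebra. Our set-up is of lower order than the passes once $d\ge N^{3/2}$. The workers also benefit: $G_j$ involves only the pieces $x_u$ at ancestors of worker $j$, so it has $O(\sqrt{wN})$ nonzero entries.

### B. Numerical Stability

Each level of the decoder solves linear systems. Multiplying bounds for the individual levels would lose a constant factor per level, and hence a power of $N$. The next theorem shows that this loss does not occur.

**Theorem 2.** *Assume (5) and let $T$ be balanced. With expectations taken over the rotations:*

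*(a) We have $\mathbb E\sqrt{\kappa(T)}=O(\sqrt N)$. In particular, even for $\Delta=0$,*
$$\Pr\big(\kappa(T)>zN\big)=O(z^{-1/2})\qquad(z\ge1).$$

*(b) If $\Delta\ge2$, then*
$$\mathbb E\,\nu(T)\le(1+O(\eta))\,\frac{s}{\Delta-1}.$$

*Proof.* See Appendix A. ∎

Since these bounds hold for each balanced set, a fixed choice of rotations satisfies either expectation bound on average over the balanced $t$-sets. The following elementary leverage-score calculation shows that the constant in (b) is best possible.

**Proposition 2.** *Let $G$ be any $m\times N$ matrix with orthonormal rows, and let $m\le t<N$. Suppose that linear decoders are given for a family $\mathcal T$ containing at least a fraction $1-\delta$ of all $t$-sets. The average of $\nu(T)$ over $\mathcal T$ is at least*
$$(1-\delta)\frac{s+1}{\Delta+1}-\frac{\delta s}{m}.$$

*Proof.* Put $a(T,j)=G_j^\top(G_TG_T^\top)^{-1}G_j$. The pseudo-inverse has the least Frobenius norm among left inverses. Since $GG^\top=I$,
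$$m\,\nu(T)\ge\operatorname{tr}(G_TG_T^\top)^{-1}=m+\sum_{j\notin T}a(T,j).$$

For $S=T\cup\{j\}$ with $j\notin T$, the Sherman–Morrison formula gives $1/(1+a(T,j))=1-a(S,j)$. For any $(t+1)$-set $S$ of full rank, $\sum_{j\in S}(1-a(S,j))=\Delta+1$. Therefore
$$\sum_{T\in\mathcal T}\sum_{j\notin T}\frac1{1+a(T,j)}\le\binom N{t+1}(\Delta+1).$$
This sum has at least $(1-\delta)\binom N{t+1}(t+1)$ terms. By convexity, the average of $a(T,j)$ is at least $(1-\delta)m/(\Delta+1)-\delta$. Each $T$ has $s-\Delta$ indices outside it, and the claim follows. ∎

The two bounds agree up to a factor $1+o(1)$ when $\Delta\to\infty$, $\Delta\le\sqrt N$, $\delta=1/N$, and $w/\log N\to\infty$ arbitrarily slowly.

We next consider the regime of the LDPC result in [3], where the gap to capacity is fixed and $N$ grows.

**Corollary 2.** *Let workers straggle independently with probability $p\in(0,1)$. For every sufficiently small $\epsilon>0$, there is a sequence of codes with lengths $N\to\infty$ and rates at least $1-p-\epsilon$ such that:*

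- *decoding succeeds with probability tending to one;*
- *the set-up costs $O(N\epsilon^{-1}\log^2(1/\epsilon))$ in expectation;*
- *each gradient coordinate costs $O(\log^2(1/\epsilon))$ in expectation;*
- *$\mathbb E[\nu(T)\mathbf 1_{\mathrm{success}}]=O(1/\epsilon)$.*

*The constants depend only on $p$.*

*Proof.* See Appendix B. ∎

**Comparison with the schemes in [3]:** Table I summarizes the guarantees. The Gaussian code keeps one advantage: in exact arithmetic it decodes every $m$-set, whereas a rotation tree code has minimum distance $O(w)$. Our comparison is asymptotic. We have not optimized the constants, analyzed the rounding of individual operations, or run experiments.

*Table I. One group of $N$ workers, constant rate, random stragglers.*

| Code | Responses | Cost per coordinate | Set-up | Typical condition number |
|---|---|---|---|---|
| Gaussian [3] | $m$ | $\Theta(N)$ | $O(N^3)$ | $\Theta(N)$ [4] |
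| Fixed LDPC ensemble [3] | $m+\Theta(N)$ | $O(1)$ | $O(N)$ | no bound given |
| Rotation tree | $m$ | $O(\log^2N)$ | $O((N\log N)^{3/2})$ | $O(N)$ |

## Appendix A: Proof of Theorem 2

We write the error as a sum over nodes. In each term, noise travels up the tree to one node and then returns to the stragglers. We first compute the effect of a single rotation, and then show that the effects along the tree nearly telescope.

Throughout, $T$ is fixed and balanced. By (7), the numbers $b_u,r_u,\bar b_u,\bar r_u$ at a non-root internal node are all $\Theta(\omega_u)$, and all exceed $2$.

### A. Standard Facts

Let $\Gamma$ be an $a\times r$ standard Gaussian matrix with $a\ge r$, and let $g$ be an independent standard Gaussian vector. We use two Wishart identities [21, Ch. 3]:
$$\mathbb E(\Gamma^\top\Gamma)^{-1}=\frac{I}{a-r-1}\quad(a\ge r+2),\qquad \|\Gamma^+g\|^2\overset d=\frac{\chi^2_r}{\chi^2_{a-r+1}},$$
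where the two chi-squared variables are independent.

For a fixed matrix $X$, concavity gives $\mathbb E\|Xg\|^{1/2}\ge\|X\|_F^{1/2}\,\mathbb E|g_1|^{1/2}$. Since $\mathbb E(\chi_1^2)^{-1/4}<\infty$, the second identity implies
$$\mathbb E\|\Gamma^+\|_F^{1/2}=O(r^{1/4}).\tag{8}$$

Now let $Q$ consist of $a$ columns of a Haar matrix of order $q$, and let $Z\subseteq\mathbb R^q$ be a fixed subspace of dimension $r\le a$. By invariance, we may instead fix $Q$ and let $Z$ be the span of a Gaussian matrix. This gives
$$\|(Q^\top|_Z)^+\|_F^2\overset d=r+\|\Gamma'\Gamma^+\|_F^2,\tag{9}$$
where $\Gamma'$ is an independent $(q-a)\times r$ standard Gaussian matrix. For $a\ge r+2$, the mean of (9) is
$$r\,\frac{q-r-1}{a-r-1}.\tag{10}$$

### B. One Node

Fix an internal node $u$ and condition on all rotations below it. We drop the subscript $u$ on matrices and counts, and write $Z=\bar Z_u$, $K=\bar K_u$, and $Z^\circ=Z_u^\circ$. Define
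$$J=\big(M-\Lambda P^\top(I+M)\big)\big|_K:\ K\to Z.$$
For arbitrary received data, $\hat c_u-y_u$ lies in $Z_u$ and $\Lambda y_u=0$. Thus (4) becomes
$$(\hat c_{u'},\hat c_{u''})-\bar y_u=J\bar y_u+\Lambda(\hat c_u-y_u).\tag{11}$$

Let $O_K$ and $O_Z$ be orthogonal maps of $K$ and $Z$. Replacing $U$ by $(O_K\oplus O_Z)U$ preserves its law and replaces $J$ by $O_ZJO_K^\top$. We call this property *bi-invariance*.

Suppose now that $u$ is not the root. Put
$$K^\circ=K\cap\ker A^\top,\qquad\Lambda'=(P^\top|_{K^\circ})^+ .$$
We claim that the upward pass is given by
$$y_u=\Lambda'^\top\bar y_u.\tag{12}$$
Indeed, $\langle g,z\rangle=\langle P^\top g,P^\top z\rangle$ whenever $g\in K^\circ$ and $z\in\ker B^\top$. Taking $z\in Z^\circ$ shows that $P^\top K^\circ\subseteq K_u$. Taking $z=\zeta_u$ then gives $\langle g,\bar y_u\rangle=\langle P^\top g,y_u\rangle$ for every input $\bar y_u\in K$. The choice $\bar y_u=g$ shows that $P^\top$ is injective on $K^\circ$. Since $\dim K^\circ\ge\bar b-i=\dim K_u$, it maps $K^\circ$ onto $K_u$, and (12) follows.

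**Lemma 2.** *At a non-root internal node, regard $\Omega=\Lambda\Lambda^\top$ as an operator on $Z$ and $\Omega'=\Lambda'\Lambda'^\top$ as an operator on $K$.*

*(a) Their laws are invariant under orthogonal conjugation, and*
$$\mathbb E\Omega=\frac r{\bar r}\cdot\frac{\bar b-1}{b-1}\,I,\qquad \mathbb E\Omega'=\frac b{\bar b}\cdot\frac{\bar r-1}{r-1}\,I .$$

*(b) The operators $\Omega$ and $\Omega'$ are independent.*

*(c) The expectations of $\|\Lambda\|_F^2$, $\|M\|_F^2$, and $\|J\|_F^2$ are $O(\omega_u)$.*

*Proof.* (a) Invariance follows from the substitution $U\mapsto(O_K\oplus O_Z)U$. Given $B$, apply (10) to $P$ and $Z^\circ$ inside $\ker B^\top$, a space of dimension $r+\bar b$. This gives
$$\mathbb E[\operatorname{tr}\Omega\mid B]=r(\bar b-1)/(b-1).\tag{13}$$
Dividing by $\dim Z=\bar r$ gives the first formula. Exchanging $Z$ with $K$ and $A$ with $B$ gives the second.

(b) Condition on $B$. Let $Y$ be the orthogonal complement of $Z^\circ$ in $\ker B^\top$, so that $\dim Y=\bar b\ge i$. Apply to $U$ an orthogonal map of $Y$, extended by the identity on $Y^\perp$. This preserves the conditional law of $U$ and leaves $\Omega$ unchanged. Such maps act transitively on the $i$-dimensional subspaces of $Y$. Hence, given $B$, the operator $\Omega$ is independent of $\mathcal A=\operatorname{range}(\Pi_YA)$.

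Since $Z^\circ\perp K$, we have $\Pi_KA=\Pi_K\Pi_YA$. Thus $K^\circ$ is determined by $\mathcal A$. Also, $\|P^\top g\|^2=\|g\|^2-\|B^\top g\|^2$ for $g\in K^\circ$, and this quadratic form determines $\Omega'$. So $\Omega'$ is a function of $(B,\mathcal A)$, and is conditionally independent of $\Omega$ given $B$.

The law of $\Omega$ given $B$ depends only on $Z^\circ$. It remains to show that $Z^\circ$ is independent of $\Omega'$. This holds because orthogonal maps of $Z$ preserve the law of $U$, leave $\Omega'$ unchanged, and act transitively on the $r$-dimensional subspaces of $Z$.

(c) The bound for $\Lambda$ follows from (13). Applying (10) to the span of $B$ and an orthonormal basis of $Z$ gives
$$\mathbb E\|M\|_F^2=\mathbb E\|(B^\top|_Z)^+\|_F^2=f\left(1+\frac{\bar b}{r-1}\right)=O(\omega_u).$$

The map $I+M$ is determined by $B$ and sends $K$ into $Y$. For fixed $z\in Y$, invariance under orthogonal maps of $Y$, together with (13), gives
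$$\mathbb E\big[\|\Lambda P^\top z\|^2\mid B\big]\le\frac{\|z\|^2}{\bar b}\,\mathbb E\big[\|\Lambda\|_F^2\mid B\big]=O(\|z\|^2).$$
Consequently, $\mathbb E\|J\|_F^2=O(\bar b+\mathbb E\|M\|_F^2)=O(\omega_u)$. ∎

At the root, $J=M|_K$ and $M=-I$ on $Z$. By (9),
$$\|J\|_F^2=\|M\|_F^2-\bar r\overset d=\|\Gamma'\Gamma^+\|_F^2,$$
where $\Gamma$ is $(\bar r+\Delta)\times\bar r$ and $\Gamma'$ is $i\times\bar r$, with $i\le\bar b$. We average first over $\Gamma'$, and then use (8) or the inverse Wishart mean. At the root this gives
$$\mathbb E\|J\|_F^{1/2}=O\big((\bar b\bar r)^{1/4}\big),\qquad \mathbb E\|J\|_F^2\le\frac{\bar b\bar r}{\Delta-1}\quad\text{if }\Delta\ge2.\tag{14}$$

### C. Decomposition of the Error

Define maps $V_u:Z_u\to\mathbb R^N$ and $W_u:K_u\to\mathbb R^N$. At a leaf they are the coordinate inclusions. At an internal node, let
$$\bar V_u=[\,V_{u'}\;\;V_{u''}\,],\qquad\bar W_u=[\,W_{u'}\;\;W_{u''}\,],$$
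and, except at the root, let $V_u=\bar V_u\Lambda_u$ and $W_u=\bar W_u\Lambda'_u$.

Let $y\in\mathbb R^N$ be the received vector, padded with zeros. By (12), $\bar y_u=\bar W_u^\top y$. Iterating (11) shows that the decoded leaf states form the vector
$$\hat c=y+\sum_{u\text{ internal}}F_uy,\qquad F_u=\bar V_uJ_u\bar W_u^\top .$$
The sum is supported on the stragglers, and so is orthogonal to $y$.

At every internal node, $P_u^\top(\hat c_{u'},\hat c_{u''})=\hat c_u$. Orthogonality of $U_u$ then gives
$$\|\hat c_u\|^2+\|\hat x_u\|^2\le\|\hat c_{u'}\|^2+\|\hat c_{u''}\|^2 .$$
Summing over the tree yields $\|\hat x\|\le\|\hat c\|$. Therefore
$$\|D_T\|_F^2\le t+\Big\|\sum_uF_u\Big\|_F^2.\tag{15}$$

Let $\lambda_u,\sigma_u,\bar\lambda_u,\bar\sigma_u$ be the expected squared Frobenius norms of $V_u,W_u,\bar V_u,\bar W_u$, respectively. At a leaf, $\lambda_u=r_u$ and $\sigma_u=b_u$. A barred quantity is the sum of the two corresponding quantities at the children. Lemma 2(a) gives the exact recursions
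$$\lambda_u=\bar\lambda_u\,\frac{r_u}{\bar r_u}\cdot\frac{\bar b_u-1}{b_u-1},\qquad \sigma_u=\bar\sigma_u\,\frac{b_u}{\bar b_u}\cdot\frac{\bar r_u-1}{r_u-1}.\tag{16}$$

**Lemma 3.** *At every internal node,*
$$\mathbb E\big[\|F_u\|_F^2\,\big|\,\|J_u\|_F\big]=\frac{\bar\lambda_u\bar\sigma_u}{\bar b_u\bar r_u}\,\|J_u\|_F^2 .$$
*Any two distinct terms $F_u,F_v$ with finite second moments satisfy $\mathbb E\operatorname{tr}(F_u^\top F_v)=0$.*

*Proof.* We first show by induction that the singular values of $V_u$ are independent of those of $W_u$. At a leaf they are deterministic.

At an internal node, the squared singular values of $V_u$ are the nonzero eigenvalues of $\bar V_u^\top\bar V_u\Omega$. Those of $W_u$ are the nonzero eigenvalues of $\bar W_u^\top\bar W_u\Omega'$. Condition on the rotations below $u$. By Lemma 2, these two lists are independent. By conjugation invariance, their laws depend only on the singular values of $\bar V_u$ and of $\bar W_u$, respectively. The latter are the unions of the children's lists, since the children have disjoint supports. The two subtrees are independent, so the induction closes. It also shows that $\|\bar V_u\|_F$ and $\|\bar W_u\|_F$ are independent at every internal node, including the root.

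Now condition on the rotations below $u$ and on $\|J_u\|_F$. By bi-invariance, the mean of $\|F_u\|_F^2$ is
$$\frac{\|\bar V_u\|_F^2\,\|\bar W_u\|_F^2\,\|J_u\|_F^2}{\bar b_u\bar r_u}.$$
The conditional law of $\|J_u\|_F$ given the lower rotations depends only on dimensions, so this norm is independent of them. The formula follows.

Finally, if $v$ lies below $u$, then $F_v$ is determined by the rotations below $u$. Given these, $F_u$ is symmetric about zero by bi-invariance. If neither node lies below the other, the two terms have disjoint supports. ∎

### D. Telescoping

**Lemma 4.** *At every internal node, $\bar\lambda_u\bar\sigma_u\le(1+O(\eta))R(1-R)N_u^2$.*

*Proof.* Normalize by putting
$$\tau_u=\frac{\sigma_ur_u}{b_u(1-R)N_u},\qquad\bar\tau_u=\frac{\bar\sigma_u\bar r_u}{\bar b_u(1-R)N_u}.$$
At a leaf, $\tau_u=1+O(\eta)$ by (7). At a non-root internal node, (16) gives $\tau_u\le\bar\tau_u\,r_u/(r_u-1)$. At every internal node,
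$$\bar\tau_u=\sum_{v\in\{u',u''\}}\frac{N_v}{N_u}\gamma_v\tau_v,\qquad\gamma_v=\frac{\bar r_ub_v}{\bar b_ur_v}.$$

Write the children's counts as $(\bar r_u/2)(1\pm\alpha)$ and $(\bar b_u/2)(1\pm\beta)$. Since $|\omega_{u'}-\omega_{u''}|\le1$, equation (7) gives $\alpha,\beta=O(\theta_{u'}+\theta_{u''})$. The two values of $\gamma_v$ are $(1\pm\beta)/(1\pm\alpha)$, so their first-order terms cancel:
$$\sum_{v\in\{u',u''\}}\frac{N_v}{N_u}\gamma_v^2=1+O\big(\theta_{u'}^2+\theta_{u''}^2+1/N_u\big).$$
By Cauchy–Schwarz, $\bar\tau_u^2$, and also $\tau_u^2$ when $u$ is not the root, is at most
$$(1+e_u)\sum_{v\in\{u',u''\}}\frac{N_v}{N_u}\tau_v^2,\qquad e_u=O\Big(\theta_{u'}^2+\theta_{u''}^2+\frac1{\sqrt{wN_u}}\Big).$$

Suppose inductively that $\tau_v^2\le2$ for all $v$ below $u$. Unrolling the recursion bounds both quantities by
$$1+O(\eta)+2\sum_v\frac{N_v}{N_u}e_v,$$
where $v$ ranges over the internal nodes in the subtree of $u$. By (6) and a geometric series, the sum is $O(\eta^2+1/w)=O(\eta^2)$. For small $\eta_0$ the bound is below $2$, which closes the induction.

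We have shown that
$$\bar\sigma_u\bar r_u/\bar b_u\le(1+O(\eta))(1-R)N_u .$$
Exchanging $b$ with $r$ and $R$ with $1-R$ gives $\bar\lambda_u\bar b_u/\bar r_u\le(1+O(\eta))RN_u$. Multiplying the two inequalities proves the lemma. ∎

### E. Completion of the Proof

At a non-root internal node, Lemmas 2(c), 3, and 4 give $\mathbb E\|F_u\|_F^2=O(N_u^2/\omega_u)$. The terms are uncorrelated, so
$$\mathbb E\Big\|\sum_{u\ne\mathrm{root}}F_u\Big\|_F^2=O\Big(\sum_u\frac{N_u^{3/2}}{\sqrt w}\Big)=O\Big(\frac{N^{3/2}}{\sqrt w}\Big).\tag{17}$$

For part (b), equation (14) and Lemmas 3 and 4 give
$$\mathbb E\|F_{\mathrm{root}}\|_F^2\le(1+O(\eta))\frac{ms}{\Delta-1}.$$
Moreover, $t\le N^{3/2}/\sqrt w\le\eta N^2/\Delta$. Substituting these bounds and (17) into (15), and dividing by $m$, proves (b).

For part (a), apply Jensen's inequality conditionally on $\|J_{\mathrm{root}}\|_F$. With all quantities taken at the root, Lemmas 3 and 4 and equation (14) give
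$$\mathbb E\|F\|_F^{1/2}\le\Big(\frac{\bar\lambda\bar\sigma}{\bar b\bar r}\Big)^{1/4}\mathbb E\|J\|_F^{1/2}=O(\sqrt N).$$
Together with (15) and (17), this yields $\mathbb E\|D_T\|_F^{1/2}=O(\sqrt N)$. Since $\|G_T\|\le1$ and $D_TG_T^\top=I$, the condition number of $G_T$ is at most $\|D_T\|_F$.

It remains to treat the matrices inverted during set-up. They have full rank and norm at most one, so their condition numbers are at most $\|M_u\|_F$ or $\|\Lambda_u\|_F$. Over the non-root nodes, the expected sum of squares of these norms is $O(\sum_u\omega_u)=O(N)$ by Lemma 2(c). At the root, $\|M\|_F\le\sqrt{\bar r}+\|J\|_F$, so (14) gives $\mathbb E\|M\|_F^{1/2}=O(\sqrt N)$. Hence $\mathbb E\sqrt{\kappa(T)}=O(\sqrt N)$, and Markov's inequality gives the tail bound. ∎

## Appendix B: Proof of Corollary 2

We concatenate a short rotation tree code with an iterated parity code in the manner of Elias [22].

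*Inner code.* Take length $N_0=\lceil16\epsilon^{-2}\ln(1/\epsilon)\rceil$ and dimension $m_0=\lceil(1-p-\epsilon/2)N_0\rceil$. For small $\epsilon$, Hoeffding's inequality shows that $\epsilon N_0/5\le\Delta\le\epsilon N_0$ except with probability $2\epsilon^2$. Set $\delta=1/N_0$ and $w=\lceil C\ln(1/\epsilon)\rceil$. For a large constant $C$, condition (5) holds throughout this range of $\Delta$.

Declare an inner block missing if $\Delta$ is outside the range or its responder set is not balanced. This has probability $\delta_0\le3\epsilon^2$. By Theorem 2(b) and averaging, we can fix rotations for which
$$v_0:=\mathbb E\big[\|D_T\|_F^2\,\mathbf 1_{\text{not missing}}\big]=O(m_0/\epsilon).$$
Proposition 1 gives the stated costs for the inner blocks.

*Outer code.* Let $\ell_j=2^{j+1}\lceil1/\epsilon\rceil$. The $j$-th component code appends to $\ell_j-1$ symbols their sum divided by $\sqrt{\ell_j-1}$. Take the product of the first $a$ component codes, with symbols in $\mathbb R^{m_0}$, and encode each symbol by the inner code.

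The outer rate is at least $1-\sum_j1/\ell_j\ge1-\epsilon/2$, so the overall rate is at least $1-p-\epsilon$. The outer generator has unit columns. The overall generator, of dimension $m$, therefore has $\|G\|_F^2\le2m$.

*Decoding.* After decoding the inner blocks, process the axes $1,\dots,a$ in order. Fill in a symbol whenever it is the only missing one on its line. Before stage $j$, the symbols on an axis-$j$ line depend on disjoint sets of inner blocks. The probability $\delta_j$ that a symbol is missing after stage $j$ thus satisfies $\delta_j\le\ell_j\delta_{j-1}^2$.

Put $\pi_j=2\ell_{j+1}\delta_j$. Then $\pi_j\le\pi_{j-1}^2$, and $\pi_0\le1/2$ for small $\epsilon$. Hence $\pi_j\le2^{-2^j}$. For fixed $\epsilon$ there are $2^{O(a^2)}$ symbols, so all are recovered with probability tending to one as $a\to\infty$. Only lines through missing symbols are visited. The expected outer work per coordinate is therefore $O(\sum_j\ell_j\delta_{j-1})=O(1)$.

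*Noise.* Under unit-variance noise, let $v_j$ be the largest expected squared error of a symbol after stage $j$, counting missing symbols as zero. The squared coefficients used to fill in a symbol sum to at most $2\ell_j$. Given the stragglers, the errors being combined are uncorrelated. By independence along a line,
$$v_j\le(1+2\ell_j\delta_{j-1})\,v_{j-1}=(1+\pi_{j-1})\,v_{j-1}.$$
Thus $v_a=O(m_0/\epsilon)$. Summing over the systematic symbols gives $\mathbb E[\|D_T\|_F^2\mathbf 1_{\mathrm{success}}]=O(m/\epsilon)$. Together with $\|G\|_F^2\le2m$, this proves the bound on $\nu(T)$. ∎
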